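\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\pga}{\mathbb{G}_{3,0,1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\lc}{\mathbin{\rfloor}}

\title{A Euclidean Reynolds Operator\\ for Projective Geometric Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Points, lines, planes and poses change under translations, and networks such as the Geometric Algebra Transformer represent them accordingly. On such representations, the usual route to universal equivariant models is closed: no average over the group preserves continuity.
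In this paper we construct a replacement. It is a fixed linear formula that evaluates an arbitrary continuous network at finitely many inputs, returns a continuous and exactly $\E(3)$-equivariant map, and leaves equivariant maps unchanged.
It exists for every finite-dimensional output representation, provided the translation vector enters the input representation at most linearly, as it does in projective geometric algebra. Universality and uniform approximation rates then pass from unconstrained to equivariant networks, degenerate inputs included.
For $N$ multivectors and translation-invariant outputs, $32N+1$ evaluations suffice, and $N/4$ are necessary for scalar outputs. If the network is already $\Or(3)$-equivariant, a closed formula with $15$ evaluations handles translation-invariant outputs for all $N$.
We also characterize, for every matrix group, when such an operator exists for scalar outputs.
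Our hypothesis cannot be relaxed from linear to quadratic: on an explicit $30$-dimensional representation, no family of continuous invariant networks built from the standard (o-minimal) operations is universal.
\end{abstract}

\section{Introduction}

Building a symmetry into a network is useful only if the network can still express the functions we want to learn. For a compact group this is easy to arrange. Averaging over the group, known as the Reynolds operator, makes any continuous map equivariant and fixes the maps that were equivariant already. A good unconstrained approximation thus becomes a good equivariant one.

The Geometric Algebra Transformer (GATr) of Brehmer et al.~\cite{gatr} leaves this setting. It aims at one architecture for many kinds of geometric data, and for this purpose lets all of $\E(3)$, including translations, act on its features. Its authors leave universality open. Behind that lies a question that does not depend on the choice of layers: \emph{for which geometric data can a network be continuous, exactly equivariant and universal at once, and at what cost?} The group is neither compact nor reductive, so neither averaging nor classical invariant theory answers it.

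We approach this question through the \emph{degree} of a representation, the degree of its matrices as polynomials in the translation vector. Projective geometric algebra has degree one. Our results come in three parts.
\begin{description}
\item[Existence:] For all inputs of degree at most one, and outputs of any degree, there is a Reynolds operator that uses finitely many evaluations (Theorem~\ref{thm:main}). It can enforce permutation equivariance as well. Unlike a frame average, it uses signed weights and evaluates the network outside the orbit of the input.
\item[Cost:] For translation-invariant outputs, the number of evaluations is linear in the input dimension, and this order is optimal (Proposition~\ref{prop:lower}). On multivectors with such outputs, only the rotations are expensive: an $\Or(3)$-equivariant network needs $15$ evaluations, and its error grows by a factor of at most $7$ (Theorem~\ref{thm:closed}).
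\item[Threshold:] For some inputs of degree two, no continuous invariant architecture built from the standard operations is universal (Theorem~\ref{thm:two}). So one is the largest degree up to which all data types can be served.
\end{description}
The tool behind the first result is a projection theorem that involves no group at all. It also yields a necessary and sufficient criterion for arbitrary matrix groups with scalar outputs. We verify this criterion for the Lorentz group and for conformal geometric algebra (Theorem~\ref{thm:criterion}).

\section{Background}

\paragraph{Geometric types}
Let $G=K\ltimes\R^n$, where the compact group $K$ acts linearly on the translations $\R^n$. The main examples are $\E(3)$ and $\E(3)\times\Pi$, with $\Pi$ a group of token permutations. Representations are real, continuous and finite-dimensional, and carry $K$-invariant inner products.

A translation $t$ acts as $\exp(A_t)$, where the generator $A_t$ is linear in $t$. The representation has \emph{degree at most $s$} if every product of $s+1$ generators vanishes. Degree zero means that translations act trivially, as they do on energies, forces and stresses. Every representation of $\E(3)$ has finite degree, because the joint eigenvalues of the generators form a finite rotation-invariant subset of $\CC^3$ and so vanish.

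\paragraph{Projective geometric algebra}
An element of $\pga$ can be written as $b+e_0x$, with $b$ and $x$ in the exterior algebra $\Lambda(\R^3)$. The group $\Or(3)$ acts on both parts in the natural way. Up to a sign convention, translations act by
\begin{equation}\label{eq:pga}
t\cdot(b,x)=(b,\;x+t\lc b),
\end{equation}
where $\lc$ is the contraction~\cite[App.~A]{gatr}. We use the same notation on $\pga^N$, where $N$ counts tokens times channels. This representation has degree one.

\paragraph{Tame maps}
A set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is. ReLU networks are examples. We call a map \emph{tame} if it is definable in an o-minimal expansion of the real field~\cite{vdd}. This covers finite networks with arbitrary real weights that are composed of semialgebraic operations, exponentials, softmax and GELU~\cite{speissegger}. A tame function on $\R$ is monotone on each of finitely many intervals that cover $\R$.

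\paragraph{Why averaging fails}
The multivectors $0$ and $e_0$ are both fixed by $\E(3)$. Any average of a function $f$ over orbits therefore retains the values $f(0)$ and $f(e_0)$, even if the weights depend on the input. But $\varepsilon e_1$ and $\varepsilon e_1+e_0$ are translates of each other for all $\varepsilon\ne0$, so a continuous invariant takes the same value at $0$ and $e_0$. Hence every invariant average of $f$ is discontinuous when $f(0)\neq f(e_0)$. Such identifications also occur in ordinary scenes: two almost parallel planes meet far away, so a continuous invariant cannot tell parallel planes from coincident ones.

\section{The Euclidean Reynolds operator}

\subsection{Design principles and main result}

We want an operator that treats the network as a black box, has a finite description, and loses neither continuity nor accuracy.

\begin{definition}
Let $V,W$ be representations of a group $G$. A \emph{Reynolds operator of size $m$} is a formula
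\begin{equation}\label{eq:form}
Pf(v)=\sum_{j=1}^m C_j(v)\,f(\xi_j(v)),
\end{equation}
where $\xi_j:V\to V$ and $C_j:V\to\mathrm{End}(W)$ are semialgebraic and bounded on bounded sets, such that for every continuous $f:V\to W$,
\begin{enumerate}
\item $Pf$ is continuous and $G$-equivariant on all of $V$, and
\item $Pf=f$ if $f$ is $G$-equivariant.
\end{enumerate}
\end{definition}
The individual maps $\xi_j$ and $C_j$ may be discontinuous. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
Let $G=K\ltimes\R^n$ with $K$ compact. Let $V$ have degree at most one and $W$ any finite degree $s$. Then a Reynolds operator exists. Moreover:
\begin{enumerate}
\item[(a)] If $s=0$, its size can be taken to be at most $2\dim V+1$.
\item[(b)] If $V=\pga^N$ and $G=\E(3)\times\Pi$ with $\Pi\le \mathrm S_N$, its size can be taken to be at most $(32N+1)\binom{8N+3s}{3s}$.
\end{enumerate}
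\end{theorem}

With $n=0$, part (a) applies to all representations of all compact groups. Part (b) with $s=1$ covers the input and output spaces of GATr.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, for every radius $\rho$ there are constants $\kappa,\rho'$ such that
\[
\sup_{|v|\le\rho}|Pf(v)-F(v)|\;\le\;\kappa\sup_{|v|\le\rho'}|f(v)-F(v)|
\]
for every continuous equivariant $F$ and every continuous $f$. In particular, the maps $Pf$, with $f$ a ReLU network, are continuous, semialgebraic and equivariant, and they approximate every continuous equivariant map uniformly on compact sets.
\end{corollary}

This follows from $Pf-F=P(f-F)$ and the boundedness of $\xi_j$ and $C_j$. Every uniform approximation rate for the backbone on balls is thus a rate for the equivariant model, at a number of evaluations that does not depend on the accuracy.

\subsection{A closed formula for multivectors}\label{sec:closed}

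Now let $V=\pga^N$ and let $W$ have degree zero. We remove the translations by an explicit formula with three ingredients.

\paragraph{Rank}
For $v=(b,x)$, define the symmetric $3\times3$ matrix $Q(b)$ by $t^\top Q(b)\,t=|t\lc b|^2$. Let $\lambda_1\ge\lambda_2\ge\lambda_3\ge0$ be its eigenvalues, $k$ its rank and $U(b)$ its kernel. The scene fixes a position in $k$ directions and is unchanged by translations in $U(b)$.

\paragraph{Centering}
For a subspace $U\subseteq\R^3$, let $I_U=\sum_{u\in U}u\lc\Lambda(\R^3)^N$. Put
\begin{equation}\label{eq:E}
E(b)=\begin{cases}\{t\lc b:t\in\R^3\}&\text{if }U(b)=0,\\ I_{U(b)}&\text{otherwise.}\end{cases}
\end{equation}
Let $x^\perp$ be the component of $x$ orthogonal to $E(b)$, and $c(v)=(b,x^\perp)$. On a point cloud, $c$ subtracts the centroid. It can jump where the rank drops.

\paragraph{Corrections}
To cancel these jumps, set $1/\lambda_0=0$ and define, for $0\le j<k$,
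\[
w_j(b)=\lambda_k\Bigl(\frac1{\lambda_{j+1}}-\frac1{\lambda_j}\Bigr).
\]
For $k\ge1$ these weights are nonnegative and sum to one. If $w_j>0$, the span $L_j$ of the first $j$ eigenvectors is well defined. Let $\pi_jb$ be the orthogonal projection of $b$ onto $\Lambda(L_j)^N$, and let $v^{(j)}=(\pi_jb,x^\perp)$. This input has rank at most $j$, so we can define recursively
\begin{equation}\label{eq:R}
Rf(v)=f(c(v))+\sum_{j<k,\;w_j>0}w_j(b)\,\bigl[Rf(v^{(j)})-f(v^{(j)})\bigr].
\end{equation}

\begin{theorem}\label{thm:closed}
Let $W$ have degree zero and let $f:\pga^N\to W$ be continuous. Then $Rf$ is continuous and translation-invariant, and $Rf=f$ if $f$ is translation-invariant. If $f$ is $\Or(3)\times\Pi$-equivariant, then $Rf$ is $\E(3)\times\Pi$-equivariant. For every $N$, the formula evaluates $f$ at most $15$ times, and on every ball around the origin
\[
\sup|Rf-F|\le7\sup|f-F|
\]
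for all continuous translation-invariant $F$.
\end{theorem}

Besides the evaluations of $f$, the formula takes $O(N)$ real arithmetic operations and at most eight eigendecompositions of $3\times3$ matrices.

\subsection{Extensions}

For scalar outputs we can say exactly when a Reynolds operator exists.

\begin{theorem}\label{thm:criterion}
Let $G$ be any subgroup of $\mathrm{GL}(V)$, acting trivially on $W=\R$. The following are equivalent.
\begin{enumerate}
\item[(a)] A Reynolds operator exists.
\item[(b)] Finitely many continuous semialgebraic invariants separate all pairs of points that continuous invariants separate.
\item[(c)] The continuous invariants are exactly the continuous functions that are constant on the classes of some closed semialgebraic equivalence relation.
\end{enumerate}
In this case size $2\dim V+1$ suffices. The conditions hold for rational representations of real reductive algebraic groups, such as the Lorentz group. They also hold for $\E(n)$ acting on any tensor representation of $\Or(n+1,1)$, such as any number of conformal multivectors.
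\end{theorem}

\section{Limits}

\subsection{Scaling}

For an unconstrained backbone, the linear growth in Theorem~\ref{thm:main}(a) cannot be avoided.

\begin{prop}\label{prop:lower}
Every Reynolds operator for $G=\E(3)$, $V=\pga^N$ and scalar outputs has size at least $N/4$.
\end{prop}

Together with Theorem~\ref{thm:closed}, this suggests building the rotations into the layers and treating the translations by symmetrization.

\subsection{Inputs of degree two}

Consider an input with two parts. The first lists the dipole, quadrupole and octupole moments of a neutral charge distribution. The second is a vector field on $\R^3$ that is the sum of an affine field and a special conformal field. Each part has dimension $15$ and degree two.

\begin{theorem}\label{thm:two}
On this $30$-dimensional representation $V$ of $\E(3)$, there are a continuous invariant $F:V\to\R$ and a line segment $S\subset V$ such that
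\[
\sup_S|f-F|>3/4
\]
for every continuous tame invariant $f:V\to\R$. In particular, $V$ has no Reynolds operator for scalar outputs.
\end{theorem}

The reason is that translations to infinity force every continuous invariant to be periodic along a certain line. Greater depth or width does not help.

\section{Related work}

\paragraph{Geometric algebra networks}
GATr~\cite{gatr} and Clifford group equivariant networks~\cite{ruhe} use multivector features, and Euclidean, conformal~\cite{dehaan} and Lorentzian~\cite{spinner} versions of GATr followed. De Haan et al.~\cite{dehaan} study expressivity through equivariant multilinear maps. We consider all continuous equivariant maps, and all representations of degree one.

\paragraph{Universality}
Universality theorems are known for compact groups~\cite{yarotsky} and for point clouds~\cite{dymmaron,complete}, recently with rates~\cite{rates}. On point clouds, translations can be removed by centering. Bogatskiy et al.~\cite{bogatskiy} treat the Lorentz group through polynomial invariants of completely reducible representations. The representation in Eq.~\eqref{eq:pga} is not completely reducible. The count $2d+1$ is familiar from separating invariants~\cite{dymgortler}, where it counts features instead of network evaluations.

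\paragraph{Symmetrization}
Frame averaging~\cite{puny} and canonicalization~\cite{kaba} symmetrize a backbone with few evaluations. Closest to our work are Dym, Lawrence and Siegel~\cite{dls}, who show that these methods often destroy continuity and who construct weighted frames that preserve it for rotations and permutations; see also Ref.~\cite{ecse}. All of these methods average over an orbit, which cannot preserve continuity on $\pga$.

\paragraph{Mathematical sources}
Projections onto functions that are constant on the classes of a decomposition are classical in Banach space theory, as is their link to linear extension operators~\cite{pelczynski,ditor}. Semialgebraic quotients were constructed by Brumfiel~\cite{brumfiel} and Scheiderer~\cite{scheiderer}. Our induction over the frontier of a set of representatives is in the spirit of these constructions and of Ref.~\cite[Ch.~10]{vdd}. Lemma~\ref{lem:leaves} uses a dual form of Glaeser refinement, as presented by Fefferman and Koll\'ar~\cite{fk}. Inseparable orbits of the additive group are studied for polynomial invariants in Ref.~\cite{dk}.

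\section{Discussion}

For inputs of degree at most one, exact Euclidean equivariance is compatible with continuity and universality, and it costs a fixed number of evaluations. In degree two this can fail. The degree-one representation chosen in GATr thus lies in a class where a general-purpose architecture is possible.

Our results have limitations. They concern symmetrized networks and do not show that the layers of GATr itself are universal. Theorem~\ref{thm:main} bounds the number of evaluations, but not the cost of computing $\xi_j$ and $C_j$ or the constant $\kappa$. We control these only in Theorem~\ref{thm:closed}. Our operators preserve continuity, and we make no claim about smoothness. The obstruction in Theorem~\ref{thm:two} lies on a proper subspace and concerns uniform approximation. Finally, some types of higher degree behave well, as the conformal case shows. We do not know whether all tensor powers of $\pga$ satisfy the criterion of Theorem~\ref{thm:criterion}.

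\appendix
\section{Theoretical results}\label{app}

We use the following facts about semialgebraic sets and maps~\cite{bcr,vdd}, with $\dim\emptyset=-1$.
\begin{enumerate}
\item[(S1)] Sets defined from semialgebraic data by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic choice function.
\item[(S2)] Semialgebraic maps do not increase dimension. If $S\neq\emptyset$, then $\dim(\overline S\setminus S)<\dim S$, and a semialgebraic map on $S$ is continuous outside a relatively closed semialgebraic subset of smaller dimension.
\item[(S3)] (Hardt triviality.) Given a continuous semialgebraic map $S\to\Sigma$ and a semialgebraic $S'\subseteq S$, there is a finite semialgebraic partition of $\Sigma$ such that over each piece the pair $(S,S')$ is homeomorphic, compatibly with the map, to the product of the piece with a fiber.
\item[(S4)] A closed semialgebraic $\Omega\subseteq\R^q$ has an open semialgebraic neighborhood with a continuous semialgebraic retraction $\varrho$ onto $\Omega$. There is a continuous semialgebraic $\chi:\R^q\to[0,1]$ that equals $1$ on $\Omega$ and whose support lies in this neighborhood~\cite{delfs}.
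\end{enumerate}

\subsection{A projection theorem}

Let $Y$ be a closed semialgebraic subset of a Euclidean space, and let $\approx$ be an equivalence relation on $Y$ with closed semialgebraic graph. For a tuple $\omega=(\omega_1,\dots,\omega_r)$ we write $f(\omega)=(f(\omega_1),\dots,f(\omega_r))$.

\begin{definition}
An \emph{interpolation scheme with $r$ nodes} consists of semialgebraic maps $\sigma:Y\to Y^r$ and $C:Y\to\mathrm{Hom}(W^r,W)$, both bounded on bounded sets, such that:
\begin{enumerate}
\item $\sigma$ is constant on classes, and $\sigma_j(y)\approx y$ for all $j$;
\item $C$ is continuous on each class;
\item for each class $\ell$, every $h$ in the space $H_\ell=\{C(\cdot)a|_\ell:a\in W^r\}$ satisfies $h(y)=C(y)\,h(\sigma(y))$.
\end{enumerate}
A continuous $f:Y\to W$ is \emph{admissible} if $f|_\ell\in H_\ell$ for every class $\ell$.
\end{definition}

A set is \emph{saturated} if it is a union of classes. The \emph{quotient dimension} of a saturated semialgebraic set $Z$ is $\dim\sigma_1(Z)$. By (S2), the saturation of a semialgebraic set $S$ has quotient dimension at most $\dim S$.

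\begin{lemma}\label{lem:sat}
Every saturated semialgebraic set $Z$ lies in a closed saturated semialgebraic set of the same quotient dimension.
\end{lemma}
\begin{proof}
We use induction on the quotient dimension, the empty set being trivial. Let $S=\sigma_1(Z)$. By (S2) and induction, the saturation of $\overline S\setminus S$ lies in a closed saturated semialgebraic set $Z'$ of smaller quotient dimension than $Z$. Suppose $y_i\in Z$ and $y_i\to y$. A subsequence of the bounded sequence $\sigma_1(y_i)$ converges to a point of $\overline S$, which is equivalent to $y$ because the relation is closed. So $y\in Z\cup Z'$, and $Z\cup Z'$ is closed.
\end{proof}

\begin{theorem}\label{thm:proj}
Let $Y\ne\emptyset$ have quotient dimension $d$ and an interpolation scheme with $r$ nodes. Then there is an operator $P$ of the form~\eqref{eq:form} on $Y$, with at most $(2d+1)r$ terms, that maps every continuous function to an admissible one and fixes every admissible function. Its maps $\xi_j,C_j$ are semialgebraic and bounded on bounded sets, and each $\xi_j$ is constant on classes.
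\end{theorem}
\begin{proof}
We use induction on $d$.

\emph{Step 1: the exceptional classes.}
Let $\Sigma=\sigma(Y)$, a set of dimension $d$. Let $\mathcal L$ be the closure of $\{(\sigma(y),y,C(y)):y\in Y\}$. If $(\omega,y,\Gamma)\in\mathcal L$, then all entries of $\omega$ are equivalent to $y$.

Apply (S3) to the projection of $\{(\sigma(y),y):y\in Y\}\times\mathrm{Hom}(W^r,W)$ onto $\Sigma$ and to the subset $\{(\sigma(y),y,C(y))\}$. This subset is closed in each fiber, by property~2. So it is relatively closed over each piece $\Sigma_\nu$ of the resulting partition. By (S2) and Lemma~\ref{lem:sat}, there is a closed saturated semialgebraic set $Z$ of quotient dimension less than $d$ that contains the first entry of every tuple in $\bigcup_\nu(\overline{\Sigma_\nu}\setminus\Sigma_\nu)$. We claim that
\begin{equation}\label{eq:good}
(\omega,y,\Gamma)\in\mathcal L,\quad y\notin Z\qquad\Longrightarrow\qquad\omega=\sigma(y),\quad\Gamma=C(y).
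\end{equation}
Indeed, the triple is a limit of triples $(\sigma(y_i),y_i,C(y_i))$ with all $\sigma(y_i)$ in one piece $\Sigma_\nu$. Since $\omega_1\approx y\notin Z$, we have $\omega\in\Sigma_\nu$. Thus $\omega$ is the node tuple of the class of $\omega_1$, that is, $\omega=\sigma(y)$. Closedness over $\Sigma_\nu$ gives $\Gamma=C(y)$.

If $Z$ is empty, as it is for $d=0$, then $\sigma$ and $C$ are continuous by~\eqref{eq:good} and boundedness. In that case $Pf(y)=C(y)f(\sigma(y))$ works, with $r$ terms. Assume from now on that $Z\neq\emptyset$.

\emph{Step 2: a finer scheme on $Z$.}
For a class $\ell\subseteq Z$, let
\[
H'_\ell=\{h\in H_\ell:\ h(y)=\Gamma\,h(\omega)\text{ for all }(\omega,y,\Gamma)\in\mathcal L\text{ with }y\in\ell\}.
\]
Let $\Theta_\ell$ be the orthogonal projection of $W^r$ onto $\{h(\sigma(\ell)):h\in H'_\ell\}$, and put $C'(y)=C(y)\Theta_\ell$ for $y\in\ell$. This map is semialgebraic by (S1). Hence $(\sigma,C')$ is an interpolation scheme on $Z$, and its spaces are the $H'_\ell$. Let $P'$ be the operator on $Z$ given by induction.

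An admissible $f$ on $Y$ satisfies $f(y)=C(y)f(\sigma(y))$. By continuity, $f(y)=\Gamma f(\omega)$ on all of $\mathcal L$. So $f|_Z$ is admissible for the finer scheme, and $P'f=f$ on $Z$.

\emph{Step 3: the operator.}
The set $\Omega=\overline\Sigma\cap Z^r$ is closed and semialgebraic, and each of its tuples lies within one class. Take $\varrho$ and $\chi$ from (S4). For continuous $f$, define
\begin{equation}\label{eq:P}
a_f(\omega)=f(\omega)+\chi(\omega)\bigl[(P'f)(\varrho\omega)-f(\varrho\omega)\bigr],
\qquad Pf(y)=C(y)\,a_f(\sigma(y)).
\end{equation}
The correction is zero outside the support of $\chi$. The function $a_f$ is continuous on $Y^r$, and $a_f(\omega)=(P'f)(\omega)$ on $\Omega$.

Clearly $Pf|_\ell\in H_\ell$ for all $\ell$. If $f$ is admissible, the bracket vanishes and $Pf=f$. For $y\in Z$ we have $\sigma(y)\in\Omega$, so $Pf(y)=C(y)(P'f)(\sigma(y))=P'f(y)$.

\emph{Step 4: continuity.}
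Let $y_i\to y$. Every subsequence has a further subsequence along which $\sigma(y_i)\to\omega$ and $C(y_i)\to\Gamma$. Along it, $Pf(y_i)\to\Gamma a_f(\omega)$. If $y\notin Z$, this limit is $Pf(y)$ by~\eqref{eq:good}. If $y\in Z$, then $\omega\in\Omega$. Since $P'f$ restricts to an element of $H'_\ell$ on the class $\ell$ of $y$,
\[
\Gamma a_f(\omega)=\Gamma\,(P'f)(\omega)=P'f(y)=Pf(y).
\]

\emph{Step 5: the count.}
Equation~\eqref{eq:P} evaluates $f$ at the $r$ entries of $\sigma(y)$, at the $r$ entries of $\varrho\sigma(y)$, and at the points that $P'$ uses for the latter. The entries of $\varrho\sigma(y)$ lie in one class, so $P'$ uses the same points for all of them, at most $(2d-1)r$ in number. The total is at most $(2d+1)r$, and all points depend only on the class of $y$. Unused terms are assigned the point $\sigma_1(y)$ and coefficient zero. All maps are semialgebraic. They are bounded on bounded sets because $\varrho$ is continuous on the closed support of $\chi$.
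\end{proof}

\subsection{Inputs of degree one}

Compact matrix groups are real algebraic. After replacing $K$ by its image in $\mathrm{GL}(V\oplus W\oplus\R^n)$, all actions are therefore semialgebraic. Since $V$ has degree at most one, there is a $K$-invariant subspace $X$ that contains the images of all $A_t$ and is annihilated by them. For $\pga^N$ we take the multiples of $e_0$. With $B=X^\perp$, translations act on $V=B\oplus X$ by $(b,x)\mapsto(b,x+A_tb)$.

We need two consequences of Lagrange interpolation. A pointwise limit of polynomials of degree at most $D$ is such a polynomial. A function of $q$ blocks of variables that is a polynomial of degree at most $D$ in each block separately is a polynomial of degree at most $qD$.

\begin{lemma}\label{lem:leaves}
There are an integer $D$ and subspaces $E(b)\subseteq X$, for $b\in B$, such that:
\begin{enumerate}
\item the set $\{(b,e):e\in E(b)\}$ is closed, semialgebraic and $K$-invariant, and $A_tb\in E(b)$ for all $t$;
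\item every continuous translation-equivariant $f:V\to W$ is a polynomial of degree at most $D$ on every \emph{leaf} $\{b\}\times(x+E(b))$.
\end{enumerate}
If $s=0$, we can take $D=0$.
\end{lemma}
\begin{proof}
Let $E_0(b)=\{A_tb:t\in\R^n\}$. Let $E_{j+1}(b)$ be the span of all $e$ for which $(b,e)$ lies in the closure of the graph of $E_j$. These families are increasing, semialgebraic and $K$-invariant.

Since $f(b,x+A_tb)=t\cdot f(b,x)$, the map $f$ has degree at most $D_0=s$ along $E_0(b)$. Suppose it has degree at most $D_j$ along $E_j(b)$ for all $b$. By taking limits, $\tau\mapsto f(b,x+\tau e)$ has degree at most $D_j$ for every $(b,e)$ in the closure of the graph. Such vectors $e$ include a basis of $E_{j+1}(b)$. Hence $f$ has degree at most $D_{j+1}=D_j\dim X$ along $E_{j+1}(b)$.

It remains to show that some $E_j$ has closed graph. We construct closed semialgebraic sets $B=B_0\supseteq B_1\supseteq\cdots$ such that the graph of $E_j$ is closed over $B\setminus B_j$. Given $B_j\ne\emptyset$, we have $E_{j+1}=E_j$ outside $B_j$. By (S2), the orthogonal projector onto $E_{j+1}(b)$, as a function on $B_j$, is continuous outside a closed set $B_{j+1}\subset B_j$ of smaller dimension. Let $b\in B_j\setminus B_{j+1}$, and let $(b_i,e_i)\to(b,e)$ with $e_i\in E_{j+1}(b_i)$. If infinitely many $b_i$ lie outside $B_j$, then $e\in E_{j+1}(b)$ by definition. Otherwise this holds by continuity. So the graph of $E_{j+1}$ is closed over $B\setminus B_{j+1}$. After at most $\dim B+1$ steps, $B_j$ is empty.
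\end{proof}

\begin{lemma}\label{lem:pga}
For $V=\pga^N$, Lemma~\ref{lem:leaves} holds with the spaces~\eqref{eq:E} and $D=3s$. Moreover, $E(b)$ depends continuously on $b$ on each set where $Q(b)$ has constant rank.
\end{lemma}
\begin{proof}
The family is semialgebraic and $K$-invariant. If $u$ is a unit vector with $u\lc b=0$, then $b=u\lc(u\wedge b)$. Contractions anticommute, so $t\lc b\in I_{\R u}$. Thus $t\lc b\in E(b)$ in all cases. Since $I_{gU}=gI_U$ for rotations $g$, the space $I_U$ depends continuously on $U$ in each Grassmannian. This gives the last claim for rank below three. In rank three, $E(b)$ is the image of an injective linear map that depends continuously on $b$.

To see that the graph is closed, let $(b_i,e_i)\to(b,e)$ with $e_i\in E(b_i)$, and pass to subsequences as needed. If $U(b_i)\ne0$, then $U(b_i)\to U'\subseteq U(b)$, and $e\in I_{U'}\subseteq E(b)$. If $U(b_i)=0$, write $e_i=t_i\lc b_i$. For bounded $t_i$ we get $e=t\lc b\in E(b)$. Otherwise $t_i/|t_i|\to u\in U(b)$, and $e_i\in I_{\R t_i}$ gives $e\in I_{\R u}\subseteq E(b)$.

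For the degree bound, the case $U(b)=0$ is immediate. Let $0\ne u\in U(b)$ and $e=u\lc\beta$. For $\varepsilon\neq0$,
\[
f(b+\varepsilon\beta,\,x+\tau e)=(\tau u/\varepsilon)\cdot f(b+\varepsilon\beta,\,x)
\]
has degree at most $s$ in $\tau$. Letting $\varepsilon\to0$, we see that $f(b,\cdot)$ has degree at most $s$ on all lines parallel to $I_{\R u}$. On each coset of $I_{\R u}$ it is therefore a polynomial, and restriction to lines shows that its degree is at most $s$. Finally, $I_{U(b)}$ is a sum of at most three spaces $I_{\R u}$, so the degree along it is at most $3s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $v\approx v'$ if some element of $K$ maps $v'$ into the leaf of $v$. By Lemma~\ref{lem:leaves} and the compactness of $K$, this is a closed semialgebraic equivalence relation. Its classes are $G$-invariant. For a class $\ell$, let $H_\ell$ be the space of $G$-equivariant maps $\ell\to W$ that are polynomials of degree at most $D$ on each leaf. These maps are continuous, since $K\times(\text{leaf})\to\ell$ is proper and surjective. By Lemma~\ref{lem:leaves}, a continuous map on $V$ is equivariant exactly when all its restrictions lie in the spaces $H_\ell$. It remains to realize these spaces by an interpolation scheme.

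Using (S1), choose semialgebraically for each class a point $c=(b_0,x_0)$ of minimal norm, say the lexicographically least one, and a linear isometry $J$ from $\R^q$ onto $E(b_0)$. For each $v$ in the class choose $g(v)\in K$ such that $g(v)^{-1}v$ lies in the leaf of $c$. Polynomials of degree at most $D$ on $\R^q$ correspond bijectively to their values at the points $\alpha\in\mathbb Z_{\ge0}^q$ with $\alpha_1+\dots+\alpha_q\le D$. Let $L_\alpha$ be the associated Lagrange polynomials, and take the nodes $\sigma_\alpha=c+J\alpha$.

A polynomial $p$ of degree at most $D$ on the leaf of $c$ extends to an element of $H_\ell$ exactly when $p(gy)=g\,p(y)$ for all $g\in G$ and $y$ such that both $y$ and $gy$ lie in this leaf. This condition is linear in $p$ and first-order. So the orthogonal projection $\Theta_\ell$ onto the space of node values of $H_\ell$ is semialgebraic in the class. Define
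\[
C(v)a=g(v)\sum_\alpha L_\alpha\bigl(J^{-1}(g(v)^{-1}v-c)\bigr)\,(\Theta_\ell a)_\alpha .
\]
On $\ell$, the map $C(\cdot)a$ is the unique element of $H_\ell$ with node values $\Theta_\ell a$. Since $|c|\le|v|$, the nodes and $C$ are bounded on bounded sets. Repeating the node $c$ with coefficient zero where necessary, we obtain an interpolation scheme with $r=\binom{\dim X+D}{D}$ nodes.

Theorem~\ref{thm:proj} now gives a Reynolds operator of size at most $(2\dim V+1)r$. In case (a), $D=0$ and $r=1$. In case (b), $\dim V=16N$, $\dim X=8N$, and $D=3s$ by Lemma~\ref{lem:pga}.
\end{proof}

\subsection{The closed formula}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
The right side of~\eqref{eq:R} depends only on the leaf of $v$, so $Rf$ is translation-invariant. A continuous translation-invariant $f$ is constant on leaves by Lemma~\ref{lem:pga} with $s=0$, and induction on the rank gives $Rf=f$. All ingredients of~\eqref{eq:R} commute with $\Or(3)\times\Pi$, which gives the equivariance claim.

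Let $m_k$ bound the number of evaluations at rank at most $k$. We can take $m_k=1+\sum_{j<k}(m_j+1)$, which gives $1,3,7,15$. All evaluation points have norm at most $|v|$. Since the weights sum to one, the absolute values of the coefficients sum to at most $2k+1\le7$, by induction. The error bound follows from $Rf-F=R(f-F)$.

We show by induction on $k$ that $Rf$ is continuous on the closed set $Z_k$ of inputs of rank at most $k$. On $Z_0$ we have $Rf=f\circ c$ with $c$ linear. For $k\ge1$, it suffices to consider $v_i=(b_i,x_i)\to v=(b,x)$ with all $v_i$ of rank $k$. The points $v_i^{(j)}$ lie in a bounded subset of $Z_{k-1}$, so the brackets in~\eqref{eq:R} stay bounded.

Suppose $v$ has rank $k$. Then $c(v_i)\to c(v)$ by Lemma~\ref{lem:pga}, and $w_j(b_i)\to w_j(b)$. If $w_j(b)>0$, the spectral gap gives $v_i^{(j)}\to v^{(j)}$. The other terms tend to zero. Thus $Rf(v_i)\to Rf(v)$.

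Suppose $v$ has rank $k'<k$. Pass to a subsequence with $c(v_i)\to c'$. The graph of $E$ is closed, so $c'$ lies in the leaf of $v$. For $j<k'$ we have $w_j(b_i)\le\lambda_k(b_i)/\lambda_{j+1}(b_i)\to0$. For $j\ge k'$, expanding $b_i$ in the blades of an orthonormal eigenbasis gives
\[
|b_i-\pi_jb_i|^2\le\sum_{l>j}\lambda_l(b_i)\longrightarrow0,
\]
so $v_i^{(j)}\to c'$ within $Z_{k-1}$. These terms have total weight tending to one. Therefore
\[
Rf(v_i)\to f(c')+\bigl[Rf(c')-f(c')\bigr]=Rf(v).
\]
As this applies to every subsequence, $Rf$ is continuous on $Z_k$.
\end{proof}

\subsection{Other groups and algebras}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
(a)$\Rightarrow$(b). Let $P$ have size $m$, and consider the continuous semialgebraic invariants $Pp$, with $p$ a monomial of degree less than $2m$. Suppose they agree at $v$ and $v'$. The functional $f\mapsto Pf(v)-Pf(v')$ is a combination of at most $2m$ point evaluations. It annihilates all polynomials of degree less than $2m$, so it is zero. Hence every continuous invariant $f=Pf$ agrees at $v$ and $v'$.

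(b)$\Rightarrow$(c). Take the common level sets of the finitely many invariants as classes.

(c)$\Rightarrow$(a). Let $\sigma(v)$ be the lexicographically least point of minimal norm in the class of $v$, and let $C=1$. Theorem~\ref{thm:proj} with $r=1$ gives size at most $2\dim V+1$.

\emph{Reductive groups.}
For a rational representation of a real reductive algebraic group, each orbit closure contains exactly one closed orbit, and the resulting quotient space is Hausdorff~\cite{rs}. Thus ``the orbit closures meet'' is a closed equivalence relation. It is semialgebraic by (S1), and continuous invariants are constant on its classes. So (c) holds.

\emph{Conformal tensors.}
The M\"obius group of $\R^n\cup\{\infty\}$ is a subgroup of $\Or(n+1,1)$ and acts on $V$. Write $V=\bigoplus_jV_j$, where the dilation $\delta_\tau$ acts on $V_j$ by $\tau^j$, and let $v^0$ be the component of $v$ in $V_0$. Translation generators raise $j$ by one, $\Or(n)$ preserves each $V_j$, and the inversion $\iota$ in the unit sphere exchanges $V_j$ and $V_{-j}$.

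Let $v\approx v'$ if they lie in one $\E(n)$-orbit, or if both lie in $V_{\ge0}$ and $v^0,v'^0$ lie in one orbit of the compact group $\Or(n)\times\{1,\iota\}$. Translations preserve $V_{\ge0}$ and fix $v^0$ there, so this is a semialgebraic equivalence relation.

For a unit vector $u$, let $r_u$ be the reflection in $u^\perp$, and write $T_t$ for the translation by $t$. The Bruhat decomposition reads
\[
T_{\tau u}=g_\tau\,\delta_{\tau^2}\,r_u\,\iota\,g_\tau,\qquad g_\tau=\iota\,T_{u/\tau}\,\iota .
\]
It can be checked in each plane containing $u$, identified with $\CC$ so that $u=1$. There $g_\tau(z)=z/(1+z/\tau)$ and $\delta_{\tau^2}r_u\iota(z)=-\tau^2/z$. Note that $g_\tau\to1$ as $\tau\to\infty$, uniformly in $u$.

Suppose $v_i\to v$ and $T_{\tau_iu_i}v_i\to v'$, with $\tau_i\to\infty$ and $u_i\to u$. Then $y_i=r_{u_i}\iota g_{\tau_i}v_i\to r_u\iota v$ and $\delta_{\tau_i^2}y_i\to v'$. Comparing weights gives
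\begin{equation}\label{eq:conf}
v,v'\in V_{\ge0},\qquad v'^0=r_u\iota v^0 .
\end{equation}
Bounded translations lead to limits in one orbit, and $\Or(n)$ is compact. So $\approx$ is closed.

Conversely, assume~\eqref{eq:conf} and put $y_\tau=r_u\iota v+\delta_{\tau^{-2}}(v'-v'^0)$. Then $v_\tau=g_\tau^{-1}\iota r_uy_\tau\to v$ and $T_{\tau u}v_\tau\to v'$. So continuous invariants agree at $v$ and $v'$. Using this once or twice, together with $\Or(n)$, shows that they are constant on classes. So (c) holds.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $P$ have size $m$, and extend it linearly to complex-valued functions. Let $\nu_j(v)\in\R^3$ be the Euclidean vector part of the $j$-th multivector of $v$. It is unchanged by translations. For a unit vector $z\in\CC^N$, put $y_z(v)=\sum_jz_j\nu_j(v)\in\CC^3$. The function $|y_z|^2$ is $\E(3)$-invariant.

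Let $v(z)$ be the input with $\nu_j=(\mathrm{Re}\,z_j,\mathrm{Im}\,z_j,0)$ and all other components zero. The vector $y=y_z(v(z))$ satisfies $y_1-iy_2=1$, so it is nonzero. For multi-indices $\alpha$, define
\[
M_\alpha(z)=P\bigl(|y_z|^2y_z^\alpha\bigr)(v(z)).
\]
Expanding in monomials of $z$ and $\bar z$ shows that $M_\alpha$ is continuous. Since $v(e^{i\theta}z)$ is a rotation of $v(z)$, we have $M_\alpha(e^{i\theta}z)=e^{i|\alpha|\theta}M_\alpha(z)$. Since $P$ fixes invariants, $M_0(z)>0$.

By~\eqref{eq:form}, $M_\alpha(z)=\sum_{j=1}^ma_j\eta_j^\alpha$ for some $a_j\in\R$ and $\eta_j\in\CC^3$ depending on $z$, with $a_j=0$ whenever $\eta_j=0$. Choose a polynomial $p$ of degree at most $m$ with $p(0)=1$ that vanishes at every nonzero $\eta_j$. Then $\sum_ja_jp(\eta_j)=0$. As $M_0(z)\neq0$, the vector $M(z)=(M_\alpha(z))_{1\le|\alpha|\le m}$ is nonzero.

All vectors $M(z)$ lie in the Zariski closure of the image of the polynomial map $(a_j,\eta_j)_j\mapsto(\sum_ja_j\eta_j^\alpha)_\alpha$ on $\CC^{4m}$. This variety has dimension at most $4m$, and it is a cone for the weights $|\alpha|$. By graded Noether normalization, there are $4m$ weighted-homogeneous polynomials of positive degree whose only common zero on it is the origin. After taking powers, they have a common degree $e$.

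Composing them with $M$ and normalizing gives a continuous map $\phi:S^{2N-1}\to S^{8m-1}$ with $\phi(e^{i\theta}z)=e^{ie\theta}\phi(z)$. For a prime $q\nmid e$, this map is equivariant for free actions of $\mathbb Z/q$ on both spheres. Such a map cannot lower the dimension~\cite{dold}. Hence $N\le4m$.
\end{proof}

\subsection{The example of degree two}

\paragraph{The representation}
Let $\mathcal R_j$ be the part of degree $j$ of the integral domain $\R[e_1,e_2,e_3]/(e_1^2+e_2^2+e_3^2)$. In this subsection, products of vectors are taken in this commutative ring. The multipoles form the space $\mathcal R_1\oplus\mathcal R_2\oplus\mathcal R_3$, of dimension $3+5+7$. The generator $A_t$ is multiplication by $t$ on the first two summands and zero on the third.

The vector fields are
\[
\psi(y)=|y|^2\alpha-2(\alpha\cdot y)y+Ly+\gamma,\qquad(\alpha,L,\gamma)\in\R^3\oplus\R^{3\times3}\oplus\R^3 .
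\]
An orthogonal map $g$ sends $\psi$ to $g\psi(g^{-1}\cdot)$, and a translation $t$ sends it to $\psi(\cdot+t)$. The generator is given by
\[
A_t\alpha=2\bigl(\alpha t^\top-t\alpha^\top-(\alpha\cdot t)I\bigr),\qquad A_tL=Lt .
\]

We write an input as $v=(a,b,c)$. Here $a$ consists of the dipole and $\alpha$, $b=(p,L)$ consists of the quadrupole and $L$, and $c$ consists of the octupole and $\gamma$. Then
\begin{equation}\label{eq:two}
t\cdot(a,b,c)=\bigl(a,\;b',\;c+\tfrac12A_t(b+b')\bigr),\qquad b'=b+A_ta .
\end{equation}
For $t\neq0$, the map $a\mapsto A_ta$ is injective. For the dipole this holds because the ring is a domain. For $\alpha$ it follows from the antisymmetric part and the trace. Hence $|A_ta|\ge\kappa|t||a|$ for some $\kappa>0$.

\paragraph{An oscillating function}
Every $p\ne0$ in $\mathcal R_2$ is a multiple of a product $uw$ of unit vectors, which are unique up to sign and order. These are Maxwell's multipole axes. Indeed, a real ternary quadratic form is a product of two real linear forms exactly when its middle eigenvalue is zero, and exactly one representative of $p$ has this property. By uniqueness and compactness, the unordered pair of axes depends continuously on $p\neq0$.

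Scale the norm so that $|e_1e_2|=1$. With $\mu=u^\top Lu$ and $\nu=w^\top Lw$, put
\[
h(v)=\tanh\Bigl(|p|\,(\mu-\nu)\cos\frac{\pi\mu}{\mu-\nu}\Bigr),
\]
and $h(v)=0$ if $p=0$ or $\mu=\nu$. Exchanging $\mu$ and $\nu$ reverses the sign of both $\mu-\nu$ and the cosine, so $h$ is well defined. It is continuous, $\Or(3)$-invariant and bounded by one, and it depends only on $b$.

\begin{lemma}\label{lem:limit}
Let $v=(0,b,c)$. If $v_i\to v$ and $t_i\cdot v_i\to v'$, then $h(v')=h(v)$.
\end{lemma}
\begin{proof}
If $t_i$ has a bounded subsequence, then $v'$ has the same $b$ as $v$. Otherwise we may assume $|t_i|\to\infty$ and $t_i/|t_i|\to u$. The vectors $A_{t_i}a_i$ are bounded, so we may also assume $|t_i|a_i\to\bar a$. From~\eqref{eq:two}, dividing the last component by $|t_i|$, we get
\[
b'=b+A_u\bar a,\qquad A_u(b+b')=0 .
\]
For the quadrupole, $u(p+p')=0$ gives $p'=-p$, and the first equation then shows that $u$ divides $p$. If $p=0$, we are done. Otherwise $u$ is one of the axes of $p$. For the matrix, $(L+L')u=0$ gives $\mu'=-\mu$. The symmetric part of $L'-L$ is a multiple of $I$, so $\mu'-\nu'=\mu-\nu$. The claim follows because the cosine is even.
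\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Define the $\E(3)$-invariant function
\[
F(v)=\inf_t\bigl[h(t\cdot v)+|t\cdot v|\bigr]-\inf_t|t\cdot v| .
\]
Since $|h|\le1$, both infima can be restricted to those $t$ with $|t\cdot v|\le|v|+2$. Near a point with $a\ne0$, these $t$ lie in a fixed compact set, so $F$ is continuous there. If $a=0$, then $h(t\cdot v)=h(v)$ for all $t$, so $F(v)=h(v)$. Let $v_i\to v$ for such a $v$. By Lemma~\ref{lem:limit} and compactness, $h(t\cdot v_i)\to h(v)$ uniformly over the $t$ with $|t\cdot v_i|\le|v_i|+2$. Hence $F(v_i)\to h(v)$, and $F$ is continuous everywhere.

Let $v_\pm(\lambda)$ be the input with $a=0$, $c=0$, $p=\pm e_1e_2$ and $L=\mathrm{diag}(\lambda+1,\lambda,\lambda)$. Then
\[
F(v_+(\lambda))=-\tanh(\cos\pi\lambda).
\]

Now let $f$ be any continuous invariant. Let $\{u,w\}=\{e_1,e_2\}$, and let $\mu$ be the eigenvalue of $L$ on $u$. Perturb $v_\pm(\lambda)$ by giving it the dipole $\mp2w/\tau$ and $\alpha=\mu u/\tau$. By~\eqref{eq:two}, translation by $\tau u$ replaces $(p,L)$ with $(-p,L-2\mu I)$ and keeps $c=0$. Letting $\tau\to\infty$, for $u=e_2$ and for $u=e_1$, gives
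\[
f(v_\pm(\lambda))=f(v_\mp(-\lambda)),\qquad f(v_\pm(\lambda))=f(v_\mp(-\lambda-2)).
\]
So $\lambda\mapsto f(v_+(\lambda))$ has period $2$. If $f$ is tame, this function is eventually monotone and therefore constant. On the segment $S=v_+([0,1])$, the function $F$ takes both values $\pm\tanh1$. Hence $\sup_S|f-F|\ge\tanh1>3/4$.

A Reynolds operator would turn polynomial approximations of $F$ into continuous semialgebraic invariant approximations, as in Corollary~\ref{cor}. So none exists.
\end{proof}

\end{document}
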